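\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\proj}{proj}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inprod}{\langle}{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Analysis of Stochastic Gradient Descent\\ for Conditional Value at Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soma and Yoshida proved that one pass of stochastic gradient descent over $n$ samples minimizes the conditional value-at-risk (CVaR) of a convex Lipschitz loss up to an error of $O(1/\sqrt n)$.
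We give a short proof of their theorem, for the same algorithm and with the same constant, starting from the definition of CVaR.
We write the objective of the algorithm as a maximum of two functions and read off every property we need from that formula.
With a few more lines, the argument improves the error at tail probability $\alpha$ from $O(1/(\alpha\sqrt n))$ to the optimal $O(1/\sqrt{\alpha n})$, by a change of step size alone.
This rate was previously obtained, up to logarithmic factors, using multilevel Monte Carlo estimators.
\end{abstract}

\section{Introduction}

A learner receives i.i.d.\ samples $z_1,\dots,z_n$ from an unknown distribution $\caD$ and chooses a point $w$ in a convex set $K\subseteq\bbR^d$.
On a fresh sample $z$, it then pays a loss $\ell(w;z)\in[0,1]$.
When rare large losses matter more than typical ones, a natural objective is the \emph{conditional value-at-risk} $\CVaR(w)$, the mean loss over the worst outcomes of total probability $\alpha\in(0,1]$.

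\citet{SY} run stochastic gradient descent (SGD) on $w$ together with a scalar threshold $\tau$.
Their main theorem (Theorem~3.2 there) concerns convex $G$-Lipschitz losses on a set of diameter at most $D$.
It states that the averaged iterate $\bar w$ satisfies
\begin{equation}\label{eq:main}
  \E[\CVaR(\bar w)]-\min_{w^*\in K}\CVaR(w^*)\le\frac{G_\alpha\sqrt{D^2+1}}{\sqrt n},
  \qquad
  G_\alpha=\max\left\{1,\frac{\sqrt{G^2+(1-\alpha)^2}}{\alpha}\right\}.
\end{equation}
Their proof combines the variational formula of \citet{RU}, the convexity of CVaR, a three-case computation of a subdifferential, a regret bound, and an online-to-batch conversion.

\subsection{Our Contribution}
We work with the function minimized by the algorithm in the second of the following two forms:
\begin{equation}\label{eq:max}
  f(w,\tau;z)=\tau+\frac1\alpha\max\{\ell(w;z)-\tau,\,0\}
  =\max\left\{\tau,\ \frac{\ell(w;z)-(1-\alpha)\tau}{\alpha}\right\}.
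\end{equation}
We call the two entries of the last maximum the \emph{branches} of $f$.
\begin{itemize}
\itemsep=0pt
\item We prove \eqref{eq:main} from two observations (Theorem~\ref{thm:main}).
The two numbers defining $G_\alpha$ are Lipschitz constants of the two branches, and $\tau$ cancels when the branches are averaged with weights $1-\alpha$ and $\alpha$.
One telescoping sum finishes the proof.
We compute no subgradient, distinguish no cases, and quote no theorem about CVaR, SGD, or online learning.
\item We show that $G_\alpha^2$ can be replaced by $(1-\alpha)+\alpha G_\alpha^2$ (Theorem~\ref{thm:sharp}).
The only change in the proof is the point from which distances are measured.
It follows that plain SGD has the optimal dependence on $\alpha$.
\end{itemize}
Soma and Yoshida also analyze smoothed algorithms for multiple passes, minibatches, and nonconvex losses.
Those are separate results, and we do not treat them.

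\subsection{Related Work}
Stochastic approximation was applied to the variational formula for CVaR by \citet{LNS}.
Bounds of the type \eqref{eq:main} also appear in \citet{HH}, \citet[Appendix~A.3]{LCDS}, and \citet{MG}.
The shortest earlier argument that we know is the one in the last two papers.
It quotes the variational formula, writes out and bounds the subgradients of $f$, and applies a general convergence theorem for SGD\@.
Lemma~\ref{lem:max} replaces the first two steps, including the proof of the quoted formula.
The telescoping sum behind the third step is classical \citep{Zinkevich,NJLS}, and we keep it.
Some such step is needed, because for $\alpha=1$ the theorem includes the usual $O(1/\sqrt n)$ guarantee for SGD\@.

The ingredients of Lemma~\ref{lem:max} have precedents.
\citet{EK} write a mean--CVaR portfolio objective as the expected maximum of two affine functions.
Testing the objective against a tail event is the standard duality argument for CVaR \citep{FS}, and our treatment of ties follows \citet{AT}.
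The simplification comes from letting \eqref{eq:max} supply both the link to CVaR and the constant $G_\alpha$.

The saving is larger for the optimal dependence on $\alpha$.
To reach error $\eps$, \citet{LCDS} bound the number of samples needed by SGD by $O(\alpha^{-2}\eps^{-2})$ (their Claim~3).
They obtain $\alpha^{-1}\eps^{-2}$, up to logarithmic factors, through bias and second-moment estimates for a multilevel Monte Carlo estimator (their Theorem~2), and they prove a lower bound of that order (their Theorem~3).
We are not aware of an earlier proof that single-sample SGD attains it.
The intuition for our improvement comes from online quantile tracking, where a threshold updated by gradient steps is exceeded in about an $\alpha$-fraction of the rounds \citep{GC,ACT}.

\subsection{Organization}
Section~\ref{sec:pre} fixes the assumptions and definitions.
Section~\ref{sec:convex} proves \eqref{eq:main} and then its refinement, and Section~\ref{sec:conc} concludes.
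Appendix~\ref{app:ties} explains our convention on ties.

\section{Preliminaries}\label{sec:pre}
Throughout, $K\subseteq\bbR^d$ is a nonempty closed convex set of Euclidean diameter at most $D$.
Thus $X=K\times[0,1]$ has squared diameter at most $D^2+1$.
Each $\ell(\cdot\,;z)\colon\bbR^d\to\bbR$ is convex and $G$-Lipschitz, and takes values in $[0,1]$ on $K$.
The loss and the algorithm's choices of subgradients are assumed to be measurable.

For $w\in K$, let $\VaR(w)$ be the least $\tau\in[0,1]$ with $\Pr_{z\sim\caD}(\ell(w;z)\le\tau)\ge1-\alpha$.
Then $\Pr(\ell(w;z)>\VaR(w))\le\alpha\le\Pr(\ell(w;z)\ge\VaR(w))$.
Breaking ties with an independent biased coin if necessary, we get a \emph{tail event} $A_w$ of probability exactly $\alpha$ such that
\[
  \ell(w;z)\ge\VaR(w)\ \text{ on } A_w,\qquad \ell(w;z)\le\VaR(w)\ \text{ outside } A_w.
\]
We define $\CVaR(w)=\E[\ell(w;z)\mid A_w]$.

We use two elementary facts.
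The Euclidean projection $\proj_X$ does not increase the distance to any point of $X$.
Any subgradient $g$ of an $L$-Lipschitz convex function $h$ at a point $x$ has $\norm g\le L$, because $\norm g^2\le h(x+g)-h(x)\le L\norm g$.

\section{Convex Loss}\label{sec:convex}
Sections~\ref{sec:aux} and~\ref{sec:ogd} contain the whole proof of \eqref{eq:main}.
We write $x=(w,\tau)$ and $F(x)=\E_{z\sim\caD}[f(x;z)]$.

\subsection{The Auxiliary Function}\label{sec:aux}

\begin{lemma}\label{lem:max}
Each $f(\cdot\,;z)$ is convex and $G_\alpha$-Lipschitz.
For $w\in K$ and $\tau\in\bbR$, we have $F(w,\tau)\ge\CVaR(w)$, with equality at $\tau=\VaR(w)$.
\end{lemma}
\begin{proof}
The branches in \eqref{eq:max} are convex in $(w,\tau)$.
The first is $1$-Lipschitz, and the second is $\frac1\alpha\sqrt{G^2+(1-\alpha)^2}$-Lipschitz by Cauchy--Schwarz.
Hence their maximum is convex and $G_\alpha$-Lipschitz.

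Selecting the second branch on $A_w$ and the first branch elsewhere gives
\[
  F(w,\tau)\ge(1-\alpha)\,\tau+\alpha\cdot\frac{\CVaR(w)-(1-\alpha)\tau}{\alpha}=\CVaR(w).
\]
The second branch minus the first is $(\ell(w;z)-\tau)/\alpha$.
So at $\tau=\VaR(w)$ the selected branch always attains the maximum, and equality holds.
\end{proof}

\subsection{Online Gradient Descent}\label{sec:ogd}
Algorithm~\ref{alg:ogd} is the algorithm of \citet{SY}, with the step size left as an input.
Theorem~\ref{thm:main} uses their step size.

\begin{algorithm}[h!]
\caption{One-pass SGD for CVaR}\label{alg:ogd}
\begin{algorithmic}[1]
  \REQUIRE A step size $\eta>0$ and any starting point $x_1\in X$.
  \FOR{$i=1,\dots,n$}
    \STATE Draw $z_i\sim\caD$ and let $g_i$ be any subgradient of $f(\cdot\,;z_i)$ at $x_i$.
    \STATE $x_{i+1}\gets\proj_X(x_i-\eta g_i)$.
  \ENDFOR
  \RETURN $\bar w$, where $(\bar w,\bar\tau)=\frac1n\sum_{i=1}^n x_i$.
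\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{SY}]\label{thm:main}
Under the assumptions of Section~\ref{sec:pre}, Algorithm~\ref{alg:ogd} with $\eta=\frac{\sqrt{D^2+1}}{G_\alpha\sqrt n}$ satisfies, for every $w^*\in K$,
\[
  \E[\CVaR(\bar w)]-\CVaR(w^*)\le\frac{G_\alpha\sqrt{D^2+1}}{\sqrt n}.
\]
\end{theorem}
\begin{proof}
Let $x^*=(w^*,\VaR(w^*))\in X$.
By Lemma~\ref{lem:max}, $F(x^*)=\CVaR(w^*)$ and $\norm{g_i}\le G_\alpha$.
The projection and subgradient inequalities give
\begin{align}
  \norm{x_{i+1}-x^*}^2-\norm{x_i-x^*}^2
  &\le-2\eta\inprod{g_i,x_i-x^*}+\eta^2\norm{g_i}^2\notag\\
  &\le-2\eta\bigl(f(x_i;z_i)-f(x^*;z_i)\bigr)+\eta^2G_\alpha^2.\label{eq:step}
\end{align}
Since $x_i$ is independent of $z_i$, the difference in parentheses has expectation $\E[F(x_i)]-\CVaR(w^*)$.
Using in turn Lemma~\ref{lem:max}, the convexity of $F$, and the expectation of \eqref{eq:step} summed over $i$, we obtain
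\begin{equation}\label{eq:sum}
  \E[\CVaR(\bar w)]\le\E[F(\bar w,\bar\tau)]\le\frac1n\sum_{i=1}^n\E[F(x_i)]
  \le\CVaR(w^*)+\frac{D^2+1}{2\eta n}+\frac{\eta G_\alpha^2}{2}.
\end{equation}
For the given $\eta$, each of the last two terms is half of the claimed bound.
\end{proof}

\subsection{Optimal Dependence on the Tail Probability}\label{sec:sharp}
Inequality \eqref{eq:step} charges every round for the steeper branch, although the second branch should be active in only about an $\alpha$-fraction of the rounds.
This suggests replacing $G_\alpha^2$ by
\[
  \sigma^2=(1-\alpha)+\alpha G_\alpha^2=\max\left\{1,\ \frac{G^2+1}{\alpha}-1\right\},
\]
where $1\le\sigma\le G_\alpha$.
We can justify this without counting rounds, by adding to $f$ a multiple of $\tau$ that balances the slopes of its branches.

\begin{theorem}\label{thm:sharp}
Under the assumptions of Section~\ref{sec:pre}, for every $\eta>0$ and $w^*\in K$, Algorithm~\ref{alg:ogd} satisfies
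\[
  \E[\CVaR(\bar w)]-\CVaR(w^*)\le\frac{D^2+1}{2\eta n}+\frac{\eta\sigma^2}{2}.
\]
For $\eta=\frac{\sqrt{D^2+1}}{\sigma\sqrt n}$, the right-hand side equals
$\frac{\sigma\sqrt{D^2+1}}{\sqrt n}\le\sqrt{\frac{(G^2+1)(D^2+1)}{\alpha n}}$.
\end{theorem}
\begin{proof}
Let $c=(\sigma^2-1)/2\ge0$, and let $e=(\mathbf 0,1)$ be the unit vector in the direction of $\tau$.
The branches of $f+c\tau$ are $(1+c)\tau$ and $\ell/\alpha+(1+c-1/\alpha)\tau$.
Both are $(1+c)$-Lipschitz, because $2(1+c)=\sigma^2+1\ge(G^2+1)/\alpha$ implies
\[
  \frac{G^2}{\alpha^2}+\Bigl(1+c-\frac1\alpha\Bigr)^2
  =(1+c)^2+\frac1\alpha\Bigl(\frac{G^2+1}{\alpha}-2(1+c)\Bigr)\le(1+c)^2.
\]
The vector $g_i+ce$ is a subgradient of $f(\cdot\,;z_i)+c\tau$, so $\norm{g_i+ce}\le1+c$.
Squaring gives
\[
  \norm{g_i}^2+2c\inprod{g_i,e}\le1+2c=\sigma^2.
\]

Let $x^*=(w^*,\VaR(w^*))$ and $y=x^*+\eta c\,e$.
If $y\notin X$, then $\CVaR(w^*)\ge\VaR(w^*)>1-\eta c$.
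The claim then holds because $\CVaR(\bar w)\le1$ and $c\le\sigma^2/2$.
If $y\in X$, we measure distances from $y$:
\begin{align*}
  \norm{x_{i+1}-y}^2-\norm{x_i-y}^2
  &\le-2\eta\inprod{g_i,x_i-x^*}+\eta^2\bigl(\norm{g_i}^2+2c\inprod{g_i,e}\bigr)\\
  &\le-2\eta\bigl(f(x_i;z_i)-f(x^*;z_i)\bigr)+\eta^2\sigma^2.
\end{align*}
Since $\norm{x_1-y}^2\le D^2+1$, using this in place of \eqref{eq:step} gives \eqref{eq:sum} with $\sigma$ in place of $G_\alpha$.
\end{proof}

When $G,D>0$, one can also run the algorithm in the variable $w\sqrt{G/D}$.
The Lipschitz constant and the diameter bound then both become $\sqrt{GD}$, so Theorem~\ref{thm:sharp} bounds the error by
\[
  \frac{GD+1}{\sqrt{\alpha n}}.
\]
Thus $\lceil(GD+1)^2/(\alpha\eps^2)\rceil$ samples suffice for error $\eps$.
The dependence on $\alpha$ and $\eps$ matches the lower bound of \citet{LCDS}, with no logarithmic factor.

\section{Conclusions}\label{sec:conc}
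Once the auxiliary function is written as a maximum of two branches, the theorem of Soma and Yoshida follows from the definition of CVaR and one telescoping sum.
Balancing the two branches shows that the same algorithm, with a retuned step size, is also optimal in its dependence on $\alpha$.

\appendix
\section{Ties in the Definition of CVaR}\label{app:ties}
By Lemma~\ref{lem:max}, our $\CVaR(w)$ equals $\min_\tau F(w,\tau)$ for every distribution, with or without atoms.
This is the quantity used in the proofs of \citet{SY}.
Their introduction writes it as $\E[\ell(w;z)\mid\ell(w;z)\ge\VaR(w)]$, which is the same whenever the conditioning event has probability $\alpha$.

In general, ties must be broken for \eqref{eq:main} to hold.
Take $K=[0,1]$ and $\alpha=1/2$, and let the loss be $0$, $w$, or $1$, each with probability $1/3$.
Then $\VaR(w)=w$.
The conditional expectation without tie-breaking is $1/3$ at $w=0$ and $(1+w)/2$ for $w>0$.
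An algorithm started at $w_1=1$ has $\bar w\ge1/n>0$, so its error in that quantity exceeds $1/6$ for every $n$.

\end{document}
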